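# Revising the Dorfman Group Size: Minimax Regret under False Positives and Limited Revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a laboratory that uses Dorfman testing must revise its group size when it learns the prevalence rate from its own results. The laboratory screens $N$ independent subjects. The prevalence rate is constant and lies in $[0,b]$ with $0<b<1$. The test is informative, has known sensitivity and specificity, and has a positive false positive rate. We show that, as $N\to\infty$, the minimax regret in the expected number of tests is of order $N^{2/3}$, and that two revisions attain this order if test outcomes may trigger them. With one such revision, the order is exactly $N^{16/23}(\ln N)^{-6/23}$. If each revision must be scheduled in advance, one revision gives $N^{14/19}(\ln N)^{-3/19}$, and $\log_2\ln\ln N+O(1)$ revisions are necessary and sufficient for order $N^{2/3}$. The lower bounds allow randomized policies, and the upper bounds come from explicit policies.

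**Keywords:** Group testing; Dorfman testing; minimax regret; imperfect tests; limited adaptivity

## 1 Introduction and Motivation

In Dorfman testing [4], specimens are tested in groups, and each member of a group that tests positive is retested individually. The best group size depends on the prevalence rate, which is seldom known. Malinovsky and Albert [8] found the fixed group size that minimizes the maximum regret for a perfect test. Aprahamian, Bish, and Bish [1] solved this problem for an imperfect test and an interval of prevalence rates. One of their reasons for seeking a single robust size is that frequent changes to a testing scheme are costly.

A size that never changes, however, has a worst-case regret proportional to the number of subjects, and a laboratory that cannot change its scheme weekly may well be able to change it twice. This raises the question that we study: *how many revisions of the group size capture the full benefit of learning, and does it matter whether they are scheduled in advance?*

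Learning during group testing has a long history. Sobel and Groll [11] gave a Bayesian nested procedure, and Schneider and Tang [10] gave adaptive Bayesian procedures for the two-stage problem. Yeh, Wong, and Zhou [14] design pilot studies for imperfect tests, and numerically evaluate the subsequent regret under misspecification. To our knowledge, this literature contains no minimax rate for learning the Dorfman group size under false positives, with or without a limit on revisions.

Limited adaptivity is better understood for bandit problems, where order $\log\log N$ batches are needed for the minimax rate [6, 9]; see [12] for limits on switching. We use two ideas from elsewhere. Bounding the information that a policy gathers by the regret that it pays is a technique from dynamic pricing [2]. Binary search over the exponent of a group size is used to estimate the number of defectives [3, 5].

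We work with the test model of [1], specificity below one, and a constant prevalence rate in $[0,b]$. Table 1 summarizes our contributions.

**Table 1:** Order of the minimax regret as $N\to\infty$, for a fixed test and fixed $b$

| Revisions | Triggered by outcomes | Scheduled in advance |
|---|---|---|
| 0 | $N$ | $N$ |
| 1 | $N^{16/23}(\ln N)^{-6/23}$ | $N^{14/19}(\ln N)^{-3/19}$ |
| Fixed $K\ge2$ | $N^{2/3}$ | at least $N^{2/3+c_K}$, $c_K>0$ |
| Unlimited | $N^{2/3}$ | $N^{2/3}$ |
| *Fewest revisions for $O(N^{2/3})$* | $2$ | $\log_2\ln\ln N+O(1)$ |

Two effects produce these rates. At low prevalence, false positives hide the signal unless groups are large, and large groups are expensive to retest. A group that is too large is *saturated*: it almost surely contains a positive subject, so only its noisy individual retests are informative.

Section 2 describes the model. Sections 3 and 4 treat unlimited and limited revisions, respectively. Section 5 gives an illustration, and Section 6 concludes. The proofs are in Appendix A.

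## 2 The Notation, Assumptions, and the Decision Problem

Each of $N$ subjects is independently positive with probability $p\in[0,b]$, where $0<b<1$. The sensitivity $Se$ and specificity $Sp$ are known and do not depend on the group size. Test outcomes are independent given the true statuses. Throughout, we assume that
$$\varepsilon\equiv1-Sp>0,\qquad \kappa\equiv Se+Sp-1>0.$$
Let $\sigma^2\equiv\varepsilon(1-\varepsilon)$ and $L\equiv\ln N$. The positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$, and $\asymp$, depend only on $Se,Sp,b$. Asymptotic bounds are asserted for sufficiently large $N$.

A group of size $n\ge1$ tests positive with probability
$$\pi_n(p)=\varepsilon+\kappa\big(1-(1-p)^n\big),$$
so it requires $T(n,p)=1/n+\pi_n(p)$ tests per subject in expectation. Set $T(\infty,p)=Se$, and define
$$T^*(p)\equiv\inf_nT(n,p),\qquad \Delta(n,p)\equiv T(n,p)-T^*(p)\in[0,2].$$
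For $p>0$, let $n^*(p)\in\mathbb Z^+\cup\{\infty\}$ be a minimizer. Note that $T^*(p)\ge T^*(0)=\varepsilon$ and $\Delta(n,0)=1/n$ for finite $n$.

The *record* of a group consists of its outcome $Z\in\{0,1\}$ and, if $Z=1$, the vector $Y$ of individual outcomes. The laboratory observes nothing else. A *policy* chooses successive group sizes $n_1,n_2,\dots$, summing to $N$, from earlier records and a random seed. Its regret is
$$\mathrm{Regret}(p)\equiv\mathbb E_p[\text{number of tests}]-NT^*(p)=\mathbb E_p\sum_in_i\Delta(n_i,p).\tag{1}$$

A policy with $K$ *revisions* has at most $K+1$ phases, each with one nominal group size. If fewer subjects remain than that size, they form the last group. We consider two types of policy.

- An **event-driven** policy may decide after any group to end the current phase.
- A **scheduled** policy must fix the number of groups in a phase when that phase begins. A *fixed calendar*, in which the numbers of subjects in all phases are set before testing, is a special case.

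Let $V_N^{ev}(K)$ and $V_N^{sc}(K)$ denote the infimum of $\sup_{p\in[0,b]}\mathrm{Regret}(p)$ over these classes, and let $V_N$ denote the infimum over all policies. Then $V_N\le V_N^{ev}(K)\le V_N^{sc}(K)$.

**Remark 1.** Consider a phase of nominal size $n$ that covers $t$ subjects. Since $\pi_n$ increases in $n$, the phase contributes at most $t\Delta(n,p)+1$ to the sum in (1). The extra 1 arises only from an incomplete last group. For lower bounds, we may assume that $n$ does not exceed the number of subjects remaining when the phase begins. Complete groups then cover at least half the phase, which therefore contributes at least $t\Delta(n,p)/2$.

The following lemma describes the cost of using the wrong size.

**Lemma 1.**

(i) *For $p\in[0,1]$ and $x\in(0,1]$,*
$$\Delta(n^*(x),p)\le\frac{(p-x)^2}{(p+x)\sqrt x}+C|p-x|.$$

(ii) *For finite $n$,*
$$\Delta(n,p)\ge\frac1n+\frac\kappa2\min\{1,np\}-3\sqrt p.$$
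*Moreover, there are $p_0\in(0,b]$ and $c_0>0$ such that $\Delta(n,0)+\Delta(n,p_0)\ge c_0$ for all finite $n$.*

(iii) *If $p\to0$, $h\to0$, and $h/\sqrt p\to\infty$, then*
$$\inf_{n<\infty}\big[\Delta(n,p)+\Delta(n,(1+h)p)\big]\gtrsim h^2\sqrt p.$$

Part (ii) and Remark 1 show that the minimax regret without revisions is of order $N$.

## 3 The Problem with Unlimited Revisions

We first bound the information in one record. Let $P_p^n$ be the law of the record of a group of size $n$, and let $Q_p^n=\mathrm{Bernoulli}(\varepsilon+\kappa p)^{\otimes n}$. Let $S_p^n$ be the law of a *saturated record*, in which $Z\sim\mathrm{Bernoulli}(Se)$ and, given $Z=1$, $Y\sim Q_p^n$. We write KL for Kullback–Leibler divergence and TV for total variation distance.

**Lemma 2.** *For $p,p'\in[0,b]$:*

(i) $\displaystyle \mathrm{KL}(P_p^n\|P_0^n)\le\frac{(\pi_n(p)-\varepsilon)^2}{\sigma^2}+\frac{2n\kappa^2p^2}{\varepsilon\sigma^2}\le Cn^2p^2.$

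(ii) $\mathrm{TV}(P_p^n,S_p^n)\le(1-p)^n$, *and* $\mathrm{KL}(S_p^n\|S_{p'}^n)\le Cn(p-p')^2$.

A group needs $n(\pi_n(p)-\varepsilon)$ more retests, on average, than it would at zero prevalence. The first term in part (i) is at most $\kappa p/\sigma^2$ times this number, *whatever the group size*. Detecting a small prevalence rate $p$ from group outcomes therefore costs order $1/p$ tests. Failing to distinguish it from zero costs order $N\sqrt p$. These costs balance at $p\asymp N^{-2/3}$.

**Theorem 1.** *For sufficiently large $N$,*
$$V_N\ge\tfrac1{50}\,\big[Sp(1-Sp)\big]^{1/3}N^{2/3}.$$

## 4 The Problem with Limited Revisions

### 4.1 Two Event-Driven Revisions

Our policy starts with a pilot that counts the tests used beyond the $\varepsilon$ per subject explained by false positives. It therefore runs longest when the prevalence rate is lowest. We use $\beta=2$ to denote the event-driven version and $\beta=1$ to denote a scheduled version.

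**Algorithm 1: Budgeted Pilot Algorithm (BPA).** The inputs are a group size $m$, a budget $R$, and $\beta\in\{1,2\}$. Set
$$\delta=(m^\beta R)^{-1/2},\qquad \eta=m^{-1/4},\qquad p_-=\frac{\ln m}{10m},\qquad \psi(p)=\varepsilon+\frac{\kappa\,Se\,p}{\pi_m(p)}.$$

1. If $\beta=2$, test groups of size $m$, and let $J$ be the first $j$ for which
$$W_j\equiv j+m\sum_{i\le j}(Z_i-\varepsilon)\ge R.$$
If $\beta=1$, set $J=\lceil R/m\rceil$ without testing.
2. Test $J$ new groups of size $m$. Let $\bar Z$ be their fraction of positive outcomes, and set $\hat y=(Se-\bar Z)/\kappa$. This estimates $(1-p)^m$.
3. Estimate the prevalence rate as follows.
   - **(a)** If $\hat y\ge\eta$, let $x$ be the point of $[\delta,b]$ nearest to $1-\min\{\hat y,1\}^{1/m}$.
   - **(b)** Otherwise, let $\bar Y$ be the fraction of positive individual retests in Step 2, and let $x\in[p_-,b]$ minimize $|\psi(x)-\bar Y|$.
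4. Use size $n^*(x)$ for the remaining subjects.

The policy stops whenever the subjects run out. Since the terms of (1) are nonnegative, we may analyze Steps 1–3 on an infinite stream of subjects and charge Step 4 for $N$ subjects.

**Lemma 3.** *Let $N^{1/5}\le m\le\sqrt R\le\sqrt N$. Uniformly in $p\in[0,b]$, Steps 1 and 2 have regret $O(R)$, and there is an event $\mathcal G$ of probability $1-O(1/N)$ with the following properties.*

(i) $\mathbb E[\Delta(n^*(x),p);\ \mathcal G\text{ and branch (a)}]\lesssim\sqrt\delta$.

(ii) *If $p<p_-$, branch (b) does not occur on $\mathcal G$. If $p\ge p_-$, then for all $u>0$,*
$$\mathbb P\big(|x-p|>u\text{ and branch (b)}\big)\le2e^{-cRu^2}.$$

Branch (b) signals saturation, and its estimate is comparatively rough. It is accurate enough, however, to select an unsaturated size for a second pilot.

**Theorem 2.** $V_N^{ev}(2)=O(N^{2/3})$. *Consequently, $V_N\asymp V_N^{ev}(K)\asymp N^{2/3}$ for every $K\ge2$.*

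### 4.2 One Revision

With only one revision, the laboratory cannot repair a saturated pilot. It must balance that risk against the risk of a pilot size too small to detect a rare disease. BPA strikes this balance optimally, including the logarithmic factor.

**Theorem 3.**
$$V_N^{ev}(1)\asymp\frac{N^{16/23}}{(\ln N)^{6/23}},\qquad V_N^{sc}(1)\asymp\frac{N^{14/19}}{(\ln N)^{3/19}}.$$

The pilot sizes that attain these rates in our proof are $N^{6/23+o(1)}$ and $N^{6/19+o(1)}$, respectively.

### 4.3 Scheduled Revisions

A scheduled phase cannot be stopped when it turns out to be expensive. At low prevalence, it is both informative and affordable only when $\ln(pN^{2/3})$ lies within a constant factor of a value determined in advance. There are order $\ln\ln N$ such ranges. An affordable phase aimed at the wrong range reveals essentially one bit, namely whether its groups were saturated.

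**Lemma 4.** *Let $\Lambda\ge L$, and let $M$ be a positive integer with $\Lambda^{6^M}\le N^{2/15}$. If a scheduled policy with $K$ revisions has maximum regret at most $\Lambda N^{2/3}$, then $M\le2^{K+2}$.*

Binary search over these ranges matches the bound up to a constant number of revisions.

**Theorem 4.** *There is a constant $C$ such that, for sufficiently large $N$:*

(i) *Some fixed-calendar policy with at most $\log_2\ln\ln N+C$ revisions has maximum regret at most $CN^{2/3}$.*

(ii) *Every scheduled policy with at most $\log_2\ln\ln N-C$ revisions has maximum regret greater than $N^{2/3}\ln N$.*

*Moreover, for each fixed $K$ there is $c_K>0$ such that $V_N^{sc}(K)\ge N^{2/3+c_K}$ for sufficiently large $N$.*

## 5 Case Study

We illustrate the pilot with the West Nile virus parameters of [1]: $Se=Sp=0.95$ and $p\in[0.008\%,1.10\%]$. The robust size found there is 20, with a maximum regret of 0.0347 tests per subject. This amounts to about 139,000 tests for four million donations.

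Run the event-driven pilot with $m=20$ and $R=2000$. The mean increment of $W_j$ is $d=1+18(1-(1-p)^{20})$, and Wald's identity gives $2000\le d\,\mathbb E J\le2021$. The pilot thus covers, on average, about 78,000 subjects at $p=0.008\%$, 59,000 at $p=0.10\%$, and 17,600 at $p=1.10\%$. Its own regret is at most 4,042 tests at every $p$.

These figures exclude the regret of Step 4. The rates in Table 1 also do not rank the revising policies at this value of $N$, because their exponents are close and we have not optimized the constants.

## 6 Conclusions

When the test has false positives and the prevalence rate may be arbitrarily low, learning reduces the minimax regret of Dorfman testing from order $N$ to order $N^{2/3}$. Two revisions suffice if the laboratory monitors its results. No fixed number suffices if the revisions must be scheduled, although the required number grows extremely slowly.

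Our upper bounds hold on every subinterval of $[0,b]$. Our lower bounds use prevalence rates that tend to zero with $N$, so they do not cover a fixed interval $[a,b]$ with $a>0$. Further directions include sharp constants, dilution or a cap on the group size, feedback from confirmatory tests, and prevalence rates that change over time.

## A Mathematical Proofs

**Proof of Lemma 1.** Taking $n=\lceil p^{-1/2}\rceil$ gives $\varepsilon\le T^*(p)\le\varepsilon+3\sqrt p$.

*(i).* By [1, Theorem 1 and Corollary 3], for sufficiently small $x$ the size $n^*(x)$ is the floor or ceiling of
$$\frac2{\ln(1-x)}\,W_0\!\Big(-\tfrac12\sqrt{-\ln(1-x)/\kappa}\Big),$$
where $W_0$ denotes the principal Lambert branch. Since $W_0(z)=z+O(z^2)$, we have $n^*(x)=(\kappa x)^{-1/2}+O(1)$.

Let $s(x)=\kappa n^*(x)(1-x)^{n^*(x)-1}$ be the slope of $T(n^*(x),\cdot)$ at $x$, with $s(x)=0$ if $n^*(x)=\infty$. This slope is bounded when $x$ is bounded away from zero. Hence
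$$s(x)=\sqrt{\kappa/x}+O(1)\quad\text{uniformly on }(0,1].$$
Each $T(n,\cdot)$ is concave, so $T^*$ is concave with supergradient $s(x)$ at $x$. It is also continuous at zero. Integrating $s$ gives
$$T^*(p)-T^*(x)=2\sqrt\kappa(\sqrt p-\sqrt x)+O(|p-x|).\tag{2}$$
Combining (2) with $T(n^*(x),p)\le T^*(x)+s(x)(p-x)$ yields
$$\Delta(n^*(x),p)\le\sqrt\kappa\,(\sqrt p-\sqrt x)^2/\sqrt x+C|p-x|.$$
Finally, $(\sqrt p-\sqrt x)^2\le(p-x)^2/(p+x)$.

*(ii).* The first claim follows from $1-(1-p)^n\ge\frac12\min\{1,np\}$ and the bound on $T^*$. It implies that
$$\Delta(n,p)\ge\sqrt p\quad\text{if }0<p\le\kappa^2/64\text{ and }n\ge8/(\kappa\sqrt p).\tag{3}$$
Take $p_0=\min\{b,\kappa^2/64\}$. Use (3) for large $n$, and $\Delta(n,0)=1/n$ for the remaining $n$.

*(iii).* By (3), we need only consider $n<8/(\kappa\sqrt p)$. Let $p'=(1+h)p$ and $p''=(p+p')/2$. The second derivative of $T(n,\cdot)$ has absolute value at most $n^2=O(1/p)$, so
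$$T(n,p)+T(n,p')\ge2T^*(p'')-O(ph^2).$$
By (2),
$$2T^*(p'')-T^*(p)-T^*(p')=\big(\tfrac18+o(1)\big)h^2\sqrt{\kappa p}+O(ph).$$
The error terms are $o(h^2\sqrt p)$. $\square$

**Proof of Lemma 2.** Imagine that every subject is retested, so that $Y\sim Q_p^n$. Given the statuses, $Z$ is independent of $Y$. Its success probability is $Se$, less $\kappa$ if no subject is positive. Therefore
$$P_p^n(Z=1,Y=v)=Se\,Q_p^n(v)-\kappa(1-p)^nQ_0^n(v).\tag{4}$$
This gives the TV bound in (ii). The KL bound in (ii) follows from
$$\mathrm{KL}(\mathrm{Bernoulli}(u)\|\mathrm{Bernoulli}(u'))\le\frac{(u-u')^2}{u'(1-u')}.$$

For (i), the same inequality bounds the contribution of $Z$ by the first term. Put $D=Q_p^n/Q_0^n$ and $\omega=Se/\pi_n(p)\ge1$. By (4), the likelihood ratio of $Y$ given $Z=1$ is $1+\omega(D-1)$.

Let $\phi(u)=(1+u)\ln(1+u)-u$. The ratio
$$\frac{\phi(u)}{u^2}=\int_0^1\frac{1-t}{1+tu}\,dt$$
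is decreasing, with value 1 at $u=-1$ and $1/2$ at $u=0$. Thus $\phi(\omega u)\le2\omega^2\phi(u)$ whenever $\omega u\ge-1$. The contribution of $Y$ is consequently
$$\pi_n(p)\,\mathbb E_{Q_0^n}\phi(\omega(D-1))\le2\pi_n(p)\omega^2\,\mathrm{KL}(Q_p^n\|Q_0^n)\le\frac{2n\kappa^2p^2}{\varepsilon\sigma^2}.$$
The last inequality in (i) uses $\pi_n(p)-\varepsilon\le\kappa np$. $\square$

**Proof of Theorem 1.** Suppose that a policy has maximum regret at most $\rho=(\sigma^2N^2)^{1/3}/50$. Set $\theta=(17\rho/N)^2$ and $p=\theta/\kappa$. Let $G$ be the number of groups, and let $H=\sum_in_i(\pi_{n_i}(p)-\varepsilon)$.

Taking $n=\lceil\theta^{-1/2}\rceil$ shows that $T^*(p)\le\varepsilon+2\sqrt\theta+\theta$. The regret bounds at $0$ and at $p$ therefore give
$$\mathbb E_0G\le\rho,\qquad \mathbb E_pH\le(35+o(1))\rho.\tag{5}$$
By the chain rule and Lemma 2(i), the laws of the entire history satisfy
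$$\mathrm{KL}(\mathbb P_p\|\mathbb P_0)\le\frac{\theta\,\mathbb E_pH}{\sigma^2}+O(N\theta^2)\le\frac{289\cdot35}{50^3}+o(1)<\frac18.$$
Markov's and Pinsker's inequalities give $\mathbb P_p(G\le4\rho)\ge\frac34-\frac14=\frac12$.

Let $\nu=N/(4\rho)$, so that $\nu p\to0$. For every $n$,
$$n(\pi_n(p)-\varepsilon)\ge(1-\nu p)\,\theta n\min\{n,2\nu\}\ge(1-\nu p)\,\theta(2\nu n-\nu^2).$$
On $\{G\le4\rho\}$, summing over the groups gives $H\ge(1-o(1))\theta N^2/(4\rho)$. Hence $\mathbb E_pH\ge(289/8-o(1))\rho$, which contradicts (5). $\square$

**Proof of Lemma 3.** Let $d=1+m(\pi_m(p)-\varepsilon)$ and $y=(1-p)^m$. Each pilot group has regret at most $d$, and $1\le d\le1+\min\{m,m^2p\}$. In both versions, $J\ge R/(m+1)$. Also, $\delta\ge1/R$.

If $\beta=1$, then $dJ=O(R)$ and $1/J\le m^2\delta^2$.

If $\beta=2$, the increments of $W_j$ have mean $d$, have range $m$, and are at most $m+1$. Wald's identity gives $d\,\mathbb EJ\le R+m+1$, so the pilot has regret at most $2(R+m+1)$. For $j\le R/(2d)$, the event $J\le j$ requires $\max_{i\le j}(W_i-di)\ge R/2$. By Hoeffding's maximal inequality [7], this has probability at most $\exp(-R^2/(2m^2j))$. Thus
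$$\mathbb E\frac1J=\int_0^\infty\mathbb P(J\le1/u)\,du\le\frac{2d}R+\frac{2m^2}{R^2}\le\frac{4d}R\le4m^2\delta(\delta+p).$$

The groups in Step 2 are new, so $\hat y$ is unbiased for $y$ given $J$, with variance $O(1/J)$. In both versions,
$$\mathbb E(\hat y-y)^2\lesssim\min\{m^2\delta(\delta+p),\ m/R\}.\tag{6}$$
Let $\mathcal G=\{|\hat y-y|\le\eta/16\}$. Since $J\eta^2\ge\sqrt m/2$, Hoeffding's inequality gives $\mathbb P(\mathcal G^c)=O(1/N)$.

*(i).* On $\mathcal G$ in branch (a), we have $y\ge\eta/2$ and $\hat y\ge y/2$. The derivative of $t^{1/m}$ is at most $1/(mt)$ on $(0,1]$. Hence $\tilde p=1-\min\{\hat y,1\}^{1/m}$ satisfies
$$|\tilde p-p|\le\frac{2|\hat y-y|}{my}\le\frac1{4m}.$$
In the next two cases, expectations are restricted to this event.

If $p\le1/(2m)$, then $y\ge1/2$ and $|x-p|\le|\tilde p-p|+\delta$. By (6), $\mathbb E(x-p)^2\lesssim\delta(\delta+p)$. Since $x\ge\delta$, Lemma 1(i) gives an expected loss of $O(\sqrt\delta)$.

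If $p>1/(2m)$, then $p\in[\delta,b]$, so $|x-p|\le|\tilde p-p|\le p/2$. By (6), $\mathbb E(x-p)^2\lesssim1/(m\eta^2R)=m^{-1/2}/R$. Lemma 1(i) gives an expected loss of $O(m/R+R^{-1/2})=O(\sqrt\delta)$.

*(ii).* On $\mathcal G$ in branch (b), we have $y\le2\eta$. This is impossible if $p<p_-$, since then $y\ge e^{-2mp_-}=m^{-1/5}>2\eta$.

Now let $p\ge p_-$. Condition on $J$ and on any group outcomes that lead to branch (b). At least $\varepsilon J$ of the groups in Step 2 are positive. Their fractions $\bar Y_i$ of positive retests are independent, and have mean $\psi(p)$ by (4). Equation (4) and Hoeffding's inequality also give
$$\mathbb P\big(|\bar Y_i-\varepsilon-\kappa p|>u\mid Z_i=1\big)\le(2/\varepsilon)e^{-2mu^2}.$$
Centering changes a sub-Gaussian norm by at most a constant factor, and variance proxies of independent centered variables add [13, Sections 2.5–2.6]. Therefore $\bar Y-\psi(p)$ is sub-Gaussian with variance proxy $O(1/(mJ))=O(1/R)$.

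Since $mp_-\to\infty$, uniformly for $q\in[p_-,b]$ we have
$$\psi'(q)=\frac{\kappa\,Se}{\pi_m(q)}-\frac{\kappa^2Se\,mq(1-q)^{m-1}}{\pi_m(q)^2}\ge\kappa-o(1).$$
Thus $|x-p|\le(2/\kappa)|\bar Y-\psi(p)|$, and the tail bound follows. $\square$

We use the following estimate twice. Suppose that $g$ groups of size $n$ are tested, and that $p$ lies in a closed interval $I\subset[0,1]$ with $(n-1)\max I\le1/2$. Choose $\hat p\in I$ so that $\pi_n(\hat p)$ is nearest to the fraction of positive groups. Since $\pi_n'\ge\kappa n/2$ on $I$,
$$\mathbb E(\hat p-p)^2\le\frac1{\kappa^2n^2g}.\tag{7}$$

**Proof of Theorem 2.** Run BPA with $\beta=2$, $R=N^{2/3}$, and $m=\lfloor N^{1/3}\rfloor$. By Lemma 3, the pilot, branch (a), and $\mathcal G^c$ together contribute $O(R+N\sqrt\delta)=O(R)$.

In branch (b), insert a phase of $\lceil R/n\rceil$ groups of size $n=\max\{1,\lfloor1/(4x)\rfloor\}$. As $x\ge p_-$, this phase has regret $O(R)$. Compute $\hat p$ as in (7), with $I=[x/2,\min\{1,2x\}]$, and finish with size $n^*(\hat p)$.

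We need only consider $p\ge p_-$. By Lemma 3(ii), the probability of reaching this branch with $p\notin I$ is at most $2e^{-cRp_-^2/4}=O(1/N)$, because $Rp_-^2\asymp L^2$. When $p\in I$, we have $n\ge1/(8x)\gtrsim1/p$ and $\hat p\ge p/4$. Equation (7) then gives $\mathbb E(\hat p-p)^2\lesssim p/R$. By Lemma 1(i), the last phase has regret
$$O\big(N(p^{-1/2}/R+R^{-1/2})\big)=O(R).$$
Theorem 1 supplies the matching lower bound. $\square$

**Proof of Theorem 3.** Let $\beta=2$ for event-driven policies and $\beta=1$ for scheduled policies. Define
$$R=\big(N^{12+2\beta}/L^{3\beta}\big)^{1/(15+4\beta)},\qquad m_*=\big\lceil L(R^2/N)^{2/3}\big\rceil.$$
Then $R$ is the claimed rate, and
$$R^5m_*^\beta\asymp N^4,\qquad R^2\asymp N(m_*/L)^{3/2}.\tag{8}$$

*Upper bound.* Run BPA with $m=m_*$. The hypotheses of Lemma 3 hold. For $p\ge p_-$, Lemmas 1(i) and 3(ii) bound the expected loss in branch (b) by $O(p_-^{-3/2}/R+R^{-1/2})$. Since $R^{-1/2}\le\sqrt\delta$, the total regret is
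$$O\big(R+N(m_*^\beta R)^{-1/4}+N(m_*/L)^{3/2}/R\big),$$
which is $O(R)$ by (8).

*Lower bound.* Suppose that a policy has maximum regret at most $\gamma R/2$, where $\gamma\in(0,1)$ is a small constant. Its first size $m$ depends only on the seed. One of the events $\{m\le m_*\}$ and $\{m>m_*\}$ has probability at least $1/2$. Conditioning on that event gives a policy of the same type with maximum regret at most $\rho=\gamma R$. Let $t$ be the number of subjects in its first phase, and let $n$ be its second size.

**Case I: $m\le m_*$.** At $p=0$, the total number of groups is at most $10\rho$ with probability at least 0.9.

If $\beta=2$, set $J_*=\lfloor10\rho\rfloor$. If $\beta=1$, then $t$ depends only on the seed, so Lemma 1(ii) and Remark 1 give $\mathbb Et\le4\rho/c_0$. In that case set $J_*=\lfloor40\rho/(c_0m)\rfloor$. In both cases,
$$J_*m=o(N),\qquad J_*m^2\lesssim\rho m_*^\beta.$$

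Let $E$ be the event that the first phase ends within $J_*$ groups and $n\ge N/(20\rho)$. A first phase this short leaves at least $N/2$ subjects, so Markov's inequality gives $\mathbb P_0(E)\ge0.8$.

Choose a constant $\alpha>0$ with $\kappa\alpha^2/40-3\alpha\ge9$, and put $p=(\alpha\rho/N)^2$. By Lemma 1(ii), $\Delta(n,p)\ge9\rho/N$ on $E$. The event $E$ is determined by the seed and $J_*$ records of size $m$. By Lemma 2(i) and (8), the divergence between their laws under $p$ and under $0$ is
$$O(\rho m_*^\beta p^2)=O(\alpha^4\gamma^5).$$
For small $\gamma$, Pinsker's inequality gives $\mathbb P_p(E)\ge1/2$. By Remark 1, the regret at $p$ is at least $\frac12\cdot\frac N4\cdot\frac{9\rho}N>\rho$, a contradiction.

**Case II: $m>m_*$.** Put $p_1=2L/m_*$ and $p_2=p_1+\zeta R^{-1/2}$, where $\zeta>0$ is a small constant. By Lemma 1(ii), $\Delta(m,p_1)\ge\kappa/4$. Hence $F=\{t\le80R/\kappa\}$ has probability at least 0.9 under $p_1$.

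The event $F$, and the value of $n$ on $F$, are determined by the seed and $\lfloor80R/(\kappa m)\rfloor$ records of size $m$. Since $(1-p_i)^m\le N^{-2}$, Lemma 2(ii) bounds the TV distance between their laws under $p_1$ and $p_2$ by $2/N+C\zeta$. Choose $\zeta$ so that this is at most 0.4. The minimum of the two laws then gives $F$ mass at least $1/2$. Therefore
$$2\rho\ge\frac N8\inf_{n<\infty}\big[\Delta(n,p_1)+\Delta(n,p_2)\big].$$

Let $h=\zeta R^{-1/2}/p_1$. Up to factors $N^{o(1)}$, the pair $(h,\sqrt{p_1})$ equals $(N^{-2/23},N^{-3/23})$ if $\beta=2$, and $(N^{-1/19},N^{-3/19})$ if $\beta=1$. Lemma 1(iii) therefore applies. Together with (8), it gives
$$2\gamma R\gtrsim Np_1^{-3/2}/R\gtrsim R.$$
The implied constants do not depend on $\gamma$, so this is a contradiction for small $\gamma$. $\square$

**Proof of Lemma 4.** Since $M\le L$, we may assume that $K\le L$. Set $R=N^{2/3}$. For $1\le j\le M$, let $z_j=\Lambda^{6^j}\le R^{1/5}$ and $p_j=z_j/R$.

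The number $t$ of subjects and the size $n$ of a phase are known when it begins. Call the phase

- *$j$-quiet* if $tnp_j^2\le\Lambda^{-3}$;
- *$j$-saturated* if it is not $j$-quiet and $np_j\ge2\Lambda$;
- *$j$-active* otherwise.

*Step 1: each $p_j$ requires its own active phase.* Under $p_j$, the sum in (1) is at most $4\Lambda R$ with probability at least $3/4$. On this event, Remark 1 and Lemma 1(ii) show that every phase satisfies
$$\frac tn+\frac\kappa2\,t\min\{1,np_j\}\le8\Lambda R+3N\sqrt{p_j}\le11R\sqrt{z_j}.\tag{9}$$
The longest phase has $t\ge N/(2L)$. As $R\sqrt{z_j}\le R^{1.1}$, inequality (9) forces $np_j<1$ in that phase. It also gives
$$tnp_j^2\ge\frac{t^2p_j^2}{11R\sqrt{z_j}}\ge\frac{z_j^{3/2}}{44L^2}>\Lambda^{-3}.$$
Thus a $j$-active phase exists.

In the first such phase, $np_j\le2\Lambda\min\{1,np_j\}$, so (9) gives $tnp_j\le\Lambda^2R\sqrt{z_j}$. Since the phase is not $j$-quiet,
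$$\frac{R^2}{tn}\in I_j\equiv\big[\Lambda^{-2}\sqrt{z_j},\ \Lambda^3z_j^2\big].\tag{10}$$
These intervals are disjoint, because $2\cdot6^j+3<3\cdot6^j-2$ for $j\ge1$.

*Step 2: the earlier phases follow a binary tree.* Draw the seed, and take the policy's first phase as the root of a random tree. Give each nonfinal phase two children. They are the next phases chosen by the policy after it receives independent records from $P_0^n$ and from $S_0^n$, respectively. Nonfinal phases contain only complete groups. The tree has fewer than $2^{K+1}$ nodes, and its law does not depend on $j$.

For each $j$, follow the first child at $j$-quiet nodes and the second at $j$-saturated nodes, stopping at a $j$-active node or a leaf. We couple this path with the policy's actual run under $p_j$, up to the start of its first $j$-active phase.

By Lemma 2 and Pinsker's inequality, the coupling fails at a $j$-quiet phase with probability $O(\Lambda^{-3/2})$. At a $j$-saturated phase, it fails with probability at most
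$$Ne^{-2\Lambda}+C\sqrt{Np_j^2}=O(R^{-1/20}).$$
Over at most $L+1$ phases, the total failure probability is $o(1)$, uniformly in $j$ and $\Lambda$.

By Step 1, for each $j$ the tree contains a node satisfying (10) with probability at least $1/2$. No node satisfies (10) for two indices. Taking expectations gives $M/2\le2^{K+1}$. $\square$

**Proof of Theorem 4.** For (ii), apply Lemma 4 with $\Lambda=L$ and
$$M=\Big\lfloor\log_6\frac{2L}{15\ln L}\Big\rfloor\asymp\ln\ln N.$$
For the last assertion, apply it with $M=2^{K+2}+1$ and $\Lambda=N^{c_K}$, where $c_K=\frac2{15}6^{-M}$.

For (i), choose a power of two $R=2^r\asymp N^{2/3}$. Let $M=2^k$ be the least power of two with $(3/2)^M\ge r$. Then $k=\log_2\ln\ln N+O(1)$. For $0\le j\le M$, define
$$a_j=\min\{r,\lceil(3/2)^j\rceil\},\qquad u_j=2^{a_j},\qquad \tau_j=u_j/R.$$
We have $a_j\ge j$, $u_{j+1}\le2u_j^{3/2}$, $\tau_0=2/R$, and $\tau_M=1$.

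*The policy.* The first $k$ phases perform a binary search on the index interval $[0,M]$. In phase $i$, let $w=2^{k-i}$, and write the current interval as $[j-w,j+w]$. Test $R/w$ subjects in groups of size $n=1/\tau_j$. The number of groups, $u_j/w$, is an integer and is at least $\sqrt{u_j}/2$, because $w\le j\le a_j$. Keep the upper half of the interval if the fraction of positive groups exceeds $\pi_n(\tau_j)$, and the lower half otherwise.

Let $[\ell,\ell+1]$ be the resulting interval. Next, test $R$ subjects in groups of size $n=\max\{1,1/(4\tau_{\ell+1})\}$, which divides $R$. Compute $\hat p$ as in (7), with
$$I=[\tau_\ell/2,\ \min\{1,2\tau_{\ell+1}\}],$$
and finish with size $n^*(\hat p)$.

This is a fixed calendar with $k+1$ revisions. The phases before the last cover at most $3R$ subjects, and so contribute $O(R)$ regret. It remains to show that $\mathbb E\Delta(n^*(\hat p),p)=O(R^{-1/2})$.

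Call the answer at index $j$ *wrong* if it keeps the upper half when $p\le\tau_j/2$, or the lower half when $p\ge2\tau_j$. In either situation, $|\pi_n(p)-\pi_n(\tau_j)|\ge c$, because $n\tau_j=1$. By Hoeffding's inequality, index $j$ is queried and answered wrongly with probability at most $e^{-c\sqrt{u_j}}$.

**Case I: no answer is wrong.** If $\ell=0$, then $p$ and $\hat p$ are $O(1/R)$ and $\hat p\ge1/R$. Lemma 1(i) gives a loss of $O(R^{-1/2})$. If $\ell>0$, then $p\in I$, and (7) gives $\mathbb E(\hat p-p)^2\lesssim u_{\ell+1}/R^2$, conditionally on the search. The conditional expected loss is at most a constant times
$$\frac{u_{\ell+1}}{R^2}\Big(\frac R{u_\ell}\Big)^{3/2}+\frac{\sqrt{u_{\ell+1}}}R\lesssim R^{-1/2}.$$

**Case II: the first wrong answer occurs at index $j$.** Let $j'=j+w\le2j$ be the right endpoint of the interval at that time. All earlier answers are correct, so $p\le2\tau_{j'}$. Also, $1/R\le\hat p\le2\tau_{j'}$. Lemma 1(i) bounds the loss by $O(u_{j'}R^{-1/2})$. Since $a_{j'}\le a_j^2$, these events together contribute at most
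$$CR^{-1/2}\sum_{j=1}^{M-1}2^{a_j^2}e^{-c2^{a_j/2}}\lesssim R^{-1/2}\sum_{j=1}^{M-1}2^{-a_j}\le R^{-1/2}.$$

The total regret is therefore $O(R+NR^{-1/2})=O(N^{2/3})$. $\square$
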